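# CONDITIONS FOR A MINIMUM WITHOUT CLOSED RANGE: WEAKLY CONTINUOUS CONSTRAINTS OF DEGREES TWO AND THREE

Claude

*Autonomous unpublished manuscript*

## Introduction

Goldstine [7] studied the minima of a functional $G$ on the zeros of an operator $F$ between Banach spaces. To avoid assuming that the differential $f$ of $F$ has closed range, he gave the range a new norm. A multiplier continuous in that norm exists as soon as $dG$ vanishes on the null manifold of $f$. His second-order theory does not reach this generality. The admissible arcs and the necessary condition [7, Lemma 6.1, Theorem 6.1] require an invertible partial differential. The sufficiency theorem [7, Theorem 5.1] is stated with no such hypothesis, but is false in that form.

We ask what survives if nothing is assumed about ranges, and the nearby null manifolds are merely required to be graphs of bounded slope. The answer changes between degree two and degree three.

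Let $F$ be a weakly continuous quadratic operator on a Hilbert space. Suppose that, on a ball of radius $r$ about a zero, the null manifolds are parametrized over a fixed space with bound $M$, as in assumption II below. We prove that the zeros near the center form an *analytic* graph, whose radius of convergence is at least
$$r/(8M).$$
This lower bound involves neither the dimension nor the coefficients of $F$, and $1/8$ cannot be replaced by a number greater than $1$. Goldstine's necessary and sufficient conditions then both hold, with the multiplier continuous only in his range norm. The same is true, with a different constant, in reflexive spaces on which conjugation of Fourier series is bounded.

For weakly continuous cubic operators on Hilbert space, under the same hypothesis, there need be no admissible arc of class $C''$ with nonzero tangent. Both second-order conditions can fail as well.

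The classical existence theorems assume a surjective differential [8]. Later ones assume closed range [1], constant rank for finitely many constraints [4], or a surjectivity condition of second order [2]. Estimates of Smale's kind [10] depend on the size of $f^{-1}d^2F$, which in our situation need not be defined. The closest result known to us without such hypotheses is that of Börgens, Kanzow, Mehlitz and Wachsmuth [6, Proposition 3.3]. For weakly continuous problems in reflexive spaces it shows that a point near which the multiplier rule fails uniformly is not a minimizing point. For quadratic constraints in the spaces considered here, Corollary 3.1 sharpens this to the existence of an analytic descending arc of explicit radius.

Three ideas are borrowed. The construction of analytic discs from an equation for their boundary values is Bishop's [5]. The midpoint identity of Section 4 underlies the quadratic case of the Jacobian problem [11], [3]. The reduction to degree three is that of Bass, Connell and Wright [3].

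Sections 2 and 3 contain the construction of the arcs, and Section 4 the conditions for a minimum. The cubic examples are in Section 5. The last section examines the constant.

## 1. Formulation of the problem

Let $R$ and $S$ be real Banach spaces, and let $F$ be an operator on $R$ to $S$ with $F(0)=0$. Its zeros are called *admissible*. We write $N(x)$ for the null manifold of $dF(x;\cdot)$, and put
$$f=dF(0;\cdot),\qquad B=d^2F(0;\cdot,\cdot),\qquad S_0=f(R).$$
The range norm of [7] is
$$|s|_f=\inf\{|a|:fa=s\}\qquad(s\in S_0).$$

Two assumptions are in force throughout Sections 2–4.

(a) The operator is *quadratic*,
$$F(x)=fx+\tfrac12B(x,x),\tag{1.1}$$
with $f$ and the symmetric bilinear operator $B$ bounded. It is also *weakly continuous*, in the sense that $LF$ is weakly continuous on bounded sets for every $L\in S^*$. By polarization, $LB$ is then jointly weakly continuous on bounded sets.

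(b) The space $R$ is reflexive, and there is a constant $\beta\ge1$ such that
$$\int_{-\pi}^{\pi}\Big|\sum_{k\ge1} b_k\cos k\theta\Big|^2d\theta\le\beta^2\int_{-\pi}^{\pi}\Big|\sum_{k\ge1} b_k\sin k\theta\Big|^2d\theta\tag{1.2}$$
for all finite sums with coefficients in $R$.

In Hilbert space one may take $\beta=1$. Assumption (b) holds in all UMD spaces, and so in the closed subspaces of $L^p$, $1<p<\infty$; see [9]. Weak continuity is automatic when $R$ has finite dimension.

Goldstine's assumption I is that a partial differential of $F$ is invertible. In its place we shall use the following, where explicitly stated.

II. *There are a bounded linear operator $\Pi$ on $R$ to a Banach space $U$ and positive numbers $r,M$ such that, for $|x|\le r$, the operator $\Pi$ maps $N(x)$ onto $U$ and*
$$|h|\le M|\Pi h|\qquad(h\in N(x)).$$

Assumption I implies II on a small ball, with $\Pi$ the projection on the independent variables. The example of Section 6 satisfies II although $S_0$ is not closed.

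## 2. A boundary problem

Extend (1.1) to complex arguments. The imaginary part of $F(x+iw)$ is then exactly
$$fw+B(x,w)=dF(x;w).$$
This suggests looking for a holomorphic disc whose boundary values $x+iw$ satisfy $w\in N(x)$. On such a disc $F$ would be holomorphic with real boundary values, and hence constant. We carry out an approximate form of this plan, using only Fourier coefficients.

In this section $E$ is a finite-dimensional subspace of $R$, and $0<\lambda<1$. For a continuous odd function $w$ of period $2\pi$ with values in $E$, put
$$b_k=\frac1\pi\int_{-\pi}^{\pi}w(\theta)\sin k\theta\,d\theta,\qquad x(\theta)=\sum_{k\ge1}\lambda^kb_k\cos k\theta.\tag{2.1}$$
The series $\sum\lambda^kb_k\sin k\theta$ converges uniformly to the convolution of $w$ with the Poisson kernel. Hence (1.2) gives
$$\int_{-\pi}^{\pi}|x|^2d\theta\le\beta^2\int_{-\pi}^{\pi}|w|^2d\theta.\tag{2.2}$$

LEMMA 2.1. *Let $V$ on $E$ to $E$ be continuous, with $|V|\le1$, and let $\rho>0$. There is a continuous odd function $w$ such that, in the notation (2.1),*
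$$w(\theta)=\rho\sin\theta\;V(x(\theta)),\qquad |b_k|\le\rho.\tag{2.3}$$

The sequences $(b_k)$ in $E$ with $|b_k|\le\rho$ form a convex set which is compact in the product topology. Given such a sequence, define $x$ by the series in (2.1), and then define $w$ by (2.3). Since $x$ is even, $w$ is odd. Its sine coefficients have norm at most
$$\frac\rho\pi\int_{-\pi}^{\pi}|\sin\theta\sin k\theta|\,d\theta\le\rho.$$
We have thus mapped the set into itself. The map is continuous, because coordinatewise convergence of the sequences implies uniform convergence of the functions $x$. The Schauder–Tychonoff theorem supplies a fixed point.

LEMMA 2.2. *Let $\ell$ be a linear form and $T$ a symmetric bilinear form on $E$. In the notation (2.1), the $m$th sine coefficient of $\ell(w)+T(x,w)$ is*
$$\ell(b_m)+\frac12\sum_{j+k=m}\lambda^jT(b_j,b_k)+\frac{1-\lambda^m}{2}\sum_{j\ge1}\lambda^jT(b_j,b_{j+m}).\tag{2.4}$$

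The series for $x$ converges uniformly and may be integrated term by term. We have
$$2\cos j\theta\sin m\theta=\sin(m+j)\theta+\sin(m-j)\theta.$$
Twice the coefficient of $T(x,w)$ is therefore
$$\sum_{j\ge1}\lambda^jT(b_j,b_{m+j})+\sum_{j<m}\lambda^jT(b_j,b_{m-j})-\sum_{j>m}\lambda^jT(b_j,b_{j-m}).$$
By the symmetry of $T$, the third sum is $\lambda^m$ times the first. This proves (2.4).

## 3. Admissible arcs

The main theorem needs less than II. It requires one null vector at each point, and this vector need be neither unique nor continuous.

THEOREM 3.1. *Assume (a) and (b). Let $\Pi$ be a bounded linear operator on $R$ to a Banach space $U$, let $u\in U$, and let $r,M>0$. Suppose that for every $|x|\le r$ there is an $h\in N(x)$ with $\Pi h=u$ and $|h|\le M$. Then there is a series $\gamma(t)=\sum_{k\ge1}a_kt^k$ with coefficients in $R$ such that*
$$|a_k|\le4M\,(8\beta M/r)^{k-1},\tag{3.1}$$
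*and such that, for real $|t|<r/(8\beta M)$,*
$$F(\gamma(t))=0,\qquad\Pi\gamma(t)=tu,\qquad|\gamma(t)|\le r/(2\beta).$$

We may suppose that $r=M=1$. Indeed, if $\tilde\gamma$ serves for the operator $F(r\,\cdot)$ and the vector $u/M$, then $r\tilde\gamma(Mt/r)$ serves for $F$ and $u$. Put $\rho=1/(2\beta)$.

We first pass to a finite-dimensional space. Fix a finite set $\Lambda\subset S^*$ and an $\varepsilon>0$. For each $y$ in the closed unit ball, choose $h_y\in N(y)$ as in the hypothesis. The functions
$$x\mapsto L\,dF(x;h_y)\qquad(L\in\Lambda)$$
are affine and continuous, and vanish at $y$. They are therefore less than $\varepsilon$ in absolute value on a weak neighborhood of $y$. The ball is weakly compact, so finitely many of these neighborhoods cover it. Let $h_i$ be the corresponding vectors, $E$ their span, and $(\varphi_i)$ a subordinate weakly continuous partition of unity.

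On $E$ define
$$\chi(x)=\max(0,1-|x|^2),\qquad V(x)=\chi(x)\sum_i\varphi_i(x)h_i,$$
with $V=0$ outside the ball. Then $V$ is continuous, and for all $x\in E$ and $L\in\Lambda$,
$$|V(x)|\le1,\qquad\Pi V(x)=\chi(x)u,\qquad|L\,dF(x;V(x))|\le\varepsilon.\tag{3.2}$$

Apply Lemma 2.1 to $V$. From (2.3) and (3.2) we get
$$\Pi b_k=\rho(\delta_{k1}-e_k)u,\qquad e_k=\frac1\pi\int_{-\pi}^{\pi}\big(1-\chi(x(\theta))\big)\sin\theta\sin k\theta\,d\theta.$$
Since $0\le1-\chi(x)\le|x|^2$ and $|w|\le\rho|\sin\theta|$, the inequality (2.2) gives $|e_k|\le\beta^2\rho^2$. Thus
$$|b_k|\le\rho,\qquad\Pi b_k=\rho(\delta_{k1}-e_k)u,\qquad|e_k|\le\tfrac14.\tag{3.3}$$

For $L\in\Lambda$ take $\ell=Lf$ and $T=LB$ in Lemma 2.2. By (3.2) we have $|\ell(w)+T(x,w)|\le\rho\varepsilon|\sin\theta|$. Hence (2.4) is at most $\varepsilon$ in absolute value.

Keeping $E$ fixed, let $\lambda\to1$ along a sequence on which every $b_k$ and $e_k$ converges. Bessel's inequality, in a Euclidean norm on $E$, bounds $\sum|b_j|^2$ independently of $\lambda$. The last term of (2.4) therefore tends to zero for each $m$. The limiting coefficients satisfy (3.3) and
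$$\Big|L\Big(fb_m+\frac12\sum_{j+k=m}B(b_j,b_k)\Big)\Big|\le\varepsilon\qquad(L\in\Lambda,\ m\ge1).$$

The bounds (3.3) do not depend on $E$. Direct the pairs $(\Lambda,\varepsilon)$ by increasing $\Lambda$ and decreasing $\varepsilon$. By Tychonoff's theorem there is a subnet along which each $b_k$ converges weakly and each $e_k$ converges. The limits again satisfy (3.3). By the weak continuity in (a), they also satisfy
$$fb_m+\frac12\sum_{j+k=m}B(b_j,b_k)=0\qquad(m\ge1).\tag{3.4}$$

Put $\Gamma(z)=\sum b_kz^k$ and $\tau(z)=z-\sum e_kz^k$. For real $|z|<1$, the relations (3.3) and (3.4) say that
$$F(\Gamma(z))=0,\qquad\Pi\Gamma(z)=\rho\,\tau(z)u.$$

It remains to change the parameter. On the circle $|z|=1/2$ we have $|\tau(z)-z|\le1/4$. By Rouché's theorem, for each complex $|s|<1/4$ the equation $\tau(z)=s$ has exactly one root $z(s)$ in $|z|<1/2$, and this root is simple. So $z(s)$ is holomorphic, vanishes at $0$, and is real for real $s$. Set
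$$\gamma(t)=\Gamma(z(t/\rho)),\qquad|t|<\rho/4=1/(8\beta).$$
Then $F(\gamma(t))=0$, $\Pi\gamma(t)=tu$, and $|\gamma(t)|\le\rho\sum_{k\ge1}2^{-k}=\rho$.

The Taylor coefficients $a_k$ of $\gamma$ are real linear combinations of $b_1,\dots,b_k$. For any $\ell\in R^*$ of norm one, $\ell\gamma$ extends holomorphically to $|t|<1/(8\beta)$ and is bounded there by $\rho$. Cauchy's inequalities give
$$|a_k|\le\rho(8\beta)^k=4(8\beta)^{k-1},$$
and the theorem is proved.

COROLLARY 3.1. *Assume (a) and (b). Let $g\in R^*$, and suppose that*
$$|g+L\,dF(x;\cdot)|\ge\mu>0\qquad(|x|\le r,\ L\in S^*).$$
*Then there is an analytic admissible arc with $\gamma(0)=0$ and $g(\gamma(t))=t$, whose radius of convergence is at least $\mu r/(8\beta)$.*

Since $R$ is reflexive, the functionals $L\,dF(x;\cdot)$ are norm dense in the annihilator of $N(x)$. The norm of $g$ on $N(x)$ is therefore at least $\mu$, and it is attained. Theorem 3.1 applies with $\Pi=g$, $u=1$ and $M=1/\mu$.

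## 4. Necessary and sufficient conditions

Under II the arcs fit together and account for all the nearby admissible points.

THEOREM 4.1. *Assume (a), (b) and II. There are continuous polynomials $a_k$ on $U$ to $R$, homogeneous of degree $k$, with*
$$|a_k(u)|\le4M(8\beta M/r)^{k-1}|u|^k,\tag{4.1}$$
*such that the admissible points with $|x|\le r$ and $|\Pi x|<r/(8\beta M)$ are exactly the points*
$$\phi(u)=\sum_{k\ge1}a_k(u),\qquad|u|<r/(8\beta M).$$
*Moreover $\Pi\phi(u)=u$, and $a_1$ is the inverse of the restriction of $\Pi$ to $N(0)$.*

For $u\ne0$ apply Theorem 3.1 with $M|u|$ in place of $M$, and call the coefficients $a_k(u)$. Put $a_k(0)=0$. Then (4.1) holds. Taking $t=1$, we see that for $|u|<r/(8\beta M)$ the point $\phi(u)$ is admissible, lies in the ball, and satisfies $\Pi\phi(u)=u$.

By II the operator $J=(f,\Pi)$ is one-to-one. Comparison of coefficients gives
$$Ja_1(u)=(0,u),\qquad Ja_m(u)=\Big(-\frac12\sum_{j+k=m}B(a_j(u),a_k(u)),\,0\Big)\quad(m\ge2).\tag{4.2}$$
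The first relation identifies $a_1$. Suppose that $a_1,\dots,a_{m-1}$ are homogeneous polynomials of the stated degrees. The right side of the second relation is then a homogeneous polynomial of degree $m$ with values in the linear manifold $J(R)$. By polarization, its symmetric multilinear form also has values there. Composing with $J^{-1}$ shows that $a_m$ is a homogeneous polynomial, and it is continuous by (4.1).

Finally, let $x,y$ be admissible points of the ball with $\Pi x=\Pi y$. Since $F$ is quadratic,
$$0=F(x)-F(y)=dF\big(\tfrac12(x+y);x-y\big).$$
Assumption II at the midpoint gives $x=y$. This completes the proof.

Letting $r\to\infty$ in (4.1), we obtain

COROLLARY 4.1. *If (a) and (b) hold, and II holds for every $r$ with the same $\Pi$ and $M$, then the set of admissible points is the linear manifold $N(0)$.*

Now let $G$ be a functional of class $C''$ near $0$, and put $g=dG(0;\cdot)$. If $g$ vanishes on $N(0)$, there is a unique linear functional $L$ on $S_0$ with $g+Lf=0$, and it is continuous for $|\ |_f$ [7, Theorems 2.1, 2.2]. The second variation should be
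$$Q(h)=d^2G(0;h,h)+LB(h,h),\qquad h\in N(0).\tag{4.3}$$
This has a meaning only if $B(h,h)\in S_0$, which is the first assertion below.

THEOREM 4.2. *Assume (a), (b) and II. Then $B(h,h)\in S_0$ for every $h\in N(0)$, and*
$$|B(h,h)|_f\le64\beta M^2r^{-1}|\Pi h|^2.$$
*If $0$ is a local minimizing point for $G$ among admissible points, then $g$ vanishes on $N(0)$ and $Q\ge0$ there. If $g$ vanishes on $N(0)$ and $Q(h)\ge c|h|^2$ there for some $c>0$, then $0$ is a strict local minimizing point.*

Write $h=a_1(u)$, with $u=\Pi h$. By (4.2),
$$B(h,h)=-2fa_2(u),\tag{4.4}$$
and the estimate follows from (4.1).

Every admissible $x$ near $0$ equals $\phi(\Pi x)$. The problem is therefore that of minimizing $G(\phi(u))$ without constraints. The differential of this function at $0$ is $ga_1$, which vanishes exactly when $g$ vanishes on $N(0)$. In that case (4.4) gives $LB(h,h)=2g(a_2(u))$, so that
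$$G(\phi(u))-G(0)=\tfrac12Q(a_1(u))+o(|u|^2).$$
Both conclusions follow, since $a_1$ is an isomorphism of $U$ onto $N(0)$.

## 5. Constraints of the third degree

The bound on the radius fails for cubics already in the plane. The function
$$F(t,y)=\varepsilon^2(y-t)+y^3$$
satisfies II for every $r$, with $\Pi(t,y)=t$ and $M=\sqrt2$. Its zeros do not form a line, and the series for $y(t)$ has radius $2\varepsilon/3^{3/2}$. In Hilbert space the qualitative conclusions fail too. To show this we need the reduction of [3], with control of the new variables.

LEMMA 5.1. *Let $P$ be a polynomial map between Euclidean spaces with $P(0)=0$, and let $0<\eta<1$. There are a polynomial map $\tilde P(x,z)$ of degree at most three, involving finitely many new variables $z$, and a polynomial map $A(x)$, with the following properties.*

(i) *$\tilde P(x,A(x))=(P(x),0)$, and every zero of $\tilde P$ has $z=A(x)$.*

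(ii) *$|A(x)|\le\eta|x|^2$ for $|x|\le1$.*

(iii) *For $|(x,z)|\le1$, the null vectors of $d\tilde P$ are the vectors $(h,Kh)$ with $dP(x;h)=0$, where $K=K(x,z)$ is linear and $|K|\le\eta$.*

Suppose that the highest degree occurring in $P$ is $d\ge4$. Write a term of that degree as $cXY$, where $X,Y$ are monomials of degree at least two. Introduce variables $z_1,z_2$ and a number $\kappa>0$. Adjoin the components $z_1-\kappa X$ and $z_2-\kappa Y$, and subtract
$$c\kappa^{-2}(z_1-\kappa X)(z_2-\kappa Y)$$
from the component containing $cXY$. This removes one term of degree $d$ and introduces only terms of lower degree. Repetition therefore ends, after finitely many steps, with degree at most three.

Each step has property (i), with $\kappa(X,Y)$ in place of $A$. At every point the new null vectors are the old ones $h$, with the components $\kappa\,dX(h)$ and $\kappa\,dY(h)$ adjoined.

Choose positive numbers $\eta_j$ with sum at most $\eta/4$. At the $j$th step, let $\xi$ denote the variables already present. Take $\kappa$ so small that, for $|\xi|\le2$, the map $\kappa(X,Y)$ is bounded by $\eta_j|\xi|^2$ and its differential by $\eta_j$. By induction, the successive extensions of $x$ in (ii) and of $h$ in (iii) have norms at most $2|x|$ and $2|h|$. The $j$th step therefore adds components of norms at most $4\eta_j|x|^2$ and $2\eta_j|h|$. Summation proves the lemma.

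We shall use it in the following way. Let $P_1,P_2,\dots$ be polynomial maps vanishing at $0$, each depending on finitely many coordinates of a Hilbert space. Apply the lemma to $P_n$ with $\eta=2^{-n}$, obtaining $\tilde P_n$ and $A_n$. Adjoin all the new variables as further orthonormal coordinates. Multiply $\tilde P_n$ by a positive constant so that the absolute values of its coefficients have sum at most $2^{-n}$.

Together these maps form an operator into $\ell^2$ of degree at most three. On bounded sets it is a uniform limit of polynomials in finitely many coordinates, so it is weakly continuous. Any bounded linear equation in the original system is retained unchanged. By (iii), if the original equations satisfy II on the unit ball, then so do the new ones.

THEOREM 5.1. *Let $\psi$ be any continuously differentiable function on $[-1,1]$ with $\psi(0)=\psi'(0)=0$. There is a weakly continuous polynomial operator $F$ of degree at most three between Hilbert spaces with the following properties, where $t,y$ denote the first two coordinates and $e$ the first unit vector.*

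(i) *Assumption II holds with $r=1$ and $\Pi x=t$, and $N(0)$ is spanned by $e$.*

(ii) *For each small $t$ there is exactly one admissible point with first coordinate $t$. Its norm is $O(|t|)$, and its second coordinate is $\psi(t)$.*

(iii) *$B(e,e)=-2fa$ for a vector $a$ whose first two coordinates vanish.*

By the Stone–Weierstrass theorem, $\psi'$ is a uniform limit of polynomials divisible by $t^2$. Hence $\psi=\sum p_n$, where the $p_n$ are polynomials divisible by $t^3$ and $|p_n'|\le C4^{-n}$ on $[-1,1]$. In the coordinates $(t,y,v_1,v_2,\dots)$ consider the equations
$$y-\sum2^{-n}v_n=0,\qquad P_n(t,v_n)=v_n-2^np_n(t)=0.$$
For $|t|\le1$ their null manifold is spanned by the vector
$$\big(1,\ \psi'(t),\ (2^np_n'(t))_n\big),$$
whose norm is bounded. Their only solution with given $t$ is $(t,\psi(t),(2^np_n(t))_n)$. Applying the reduction, we obtain an operator $F$ satisfying II and (ii).

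By Lemma 5.1,
$$\tilde P_n\big(t,0,A_n(t,0)\big)=\big(-2^np_n(t),0\big)=O(t^3),$$
and $A_n(t,0)=\alpha_nt^2+O(t^3)$ with $|\alpha_n|\le2^{-n}$. Let $a$ have the components $\alpha_n$ in the new variables and zero in the old. The coefficients of $t$ and $t^2$ in the last display give $fe=0$ and $fa+\frac12B(e,e)=0$, component by component. The linear equation satisfies these relations trivially. This completes (i) and proves (iii).

COROLLARY 5.1. *For weakly continuous cubic operators on Hilbert space satisfying II, there need be no admissible arc of class $C''$ through $0$ with nonzero tangent. Even when (4.3) is defined, $Q$ can be negative definite at a strict minimum and positive definite at a strict maximum.*

For the first assertion take $\psi(t)=|t|^{3/2}$. On an arc of the kind described, $t$ would be a parameter of class $C''$, and $\psi$ would then be of that class near $0$.

For the second take $\psi(t)=t^2$ and $G=y-t^2/2$. At admissible points near $0$ we have $G=t^2/2$, so there is a strict minimum. But $g(e)=0$ and $LB(e,e)=2g(a)=0$, whence $Q(e)=-1$. The functional $-G$ gives the remaining case.

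Sufficiency fails even if the multiplier is continuous in the original norm and the null manifold is constant.

THEOREM 5.2. *There are a weakly continuous cubic operator $F$ between Hilbert spaces and a quadratic functional $G$ with the following properties. The manifold $N(x)$ is the same line for all $|x|\le1$. The multiplier rule $g+Lf=0$ holds with $L=0$, and $d^2G$ is positive definite on $N(0)$. Yet the admissible point $0$ is not a local minimizing point.*

Take a real coordinate $t$ and complex coordinates $\zeta_n$, each regarded as a pair of real ones. Apply the reduction to
$$P_n(\zeta_n)=(1+\zeta_n/2)^n-1.$$
The differential of $P_n$ is invertible for $|\zeta_n|\le1$, and $t$ does not occur. So $N(x)$ is the $t$-axis throughout the unit ball.

Let $x_n$ have $\zeta_n=2(e^{2\pi i/n}-1)$, the corresponding new variables equal to $A_n(\zeta_n)$, and all other coordinates zero. These points are admissible, are nonzero for $n\ge2$, and tend to $0$. The functional $G(x)=2t^2-|x|^2$ has the stated differentials, and $G(x_n)<0$ for $n\ge2$.

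This contradicts [7, Theorem 5.1]. In the proof given there, positivity on the null manifold is applied to a chord between admissible points, which need not be close to that manifold. That zeros can accumulate in this way when the range is not closed is known; see [1, Remark 2.2]. The additional point is that II prevents it in degree two and does not in degree three.

## 6. The size of the radius

Our last example shows that the radius in Theorem 4.1 has the right order. It also shows that the theorem covers cases which cannot be reduced to the ordinary implicit function theorem by renorming $S_0$.

Let $R$ be the real Hilbert space of triples $(t,p,w)$, with $t$ real, $p$ in real $\ell^2$, and $w$ in complex $\ell^2$. Put $\varepsilon_n=2^{-n}$ and
$$F(t,p,w)=\big(p_n-\varepsilon_nt,\ \ (\varepsilon_n+ip_n)w_n-\varepsilon_n^2t\big)_{n\ge1}.$$
This quadratic operator into $\ell^2$ is bounded on bounded sets. Each component involves finitely many coordinates, so $F$ is weakly continuous. Its null manifold at any point is spanned by
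$$h=\Big(1,\ (\varepsilon_n)_n,\ \Big(\frac{\varepsilon_n(\varepsilon_n-iw_n)}{\varepsilon_n+ip_n}\Big)_n\Big).$$
Thus II holds for every $r$, with $\Pi x=t$ and $M=r+3$.

The range $S_0$ is dense and not closed. No neighborhood of $0$ is mapped by $F$ into $S_0$, as the points $t=0$, $p_n=w_n=\delta/n$ show. Nor is $h$ uniformly continuous on any neighborhood of $0$. Indeed, if $w_n=\delta>0$, changing $p_n$ from $0$ to $\varepsilon_n$ changes $h$ by at least $\delta/\sqrt2$.

The admissible arc is
$$p_n=\varepsilon_nt,\qquad w_n=\frac{\varepsilon_nt}{1+it},$$
and its radius of convergence is exactly $1$. Since $r/M\to1$ as $r\to\infty$, we have

THEOREM 6.1. *Consider the weakly continuous quadratic operators on Hilbert space which satisfy II. The largest constant $c$ for which $\phi$ always has radius of convergence at least $cr/M$ satisfies $1/8\le c\le1$.*

Weak continuity of $F$ was used only in passing to (3.4), and the inequality (1.2) only in estimating the numbers $e_k$. We have not determined whether either assumption can be removed.
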